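# Inapproximability of Column Subset Selection from Sparse Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Column subset selection (CSS) asks for $k$ columns whose span approximates a matrix with the smallest squared Frobenius error. Volume sampling comes within a factor $k+1$ of the optimum. Graph clustering is a special case with two nonzeros per column, which suggests that much better factors may be possible for such matrices. We show that they are not. For some constant $c>0$, approximation within $ck$ is NP-hard even with two nonzeros per column and at most eight per row. The hard matrices are small perturbations of the vertex-edge matrix of a graph. Under the Gap Exponential Time Hypothesis, this factor requires time $2^{\Omega(k)}$ on matrices that exhaustive search solves exactly in time $2^{O(k)}$. For banded matrices with two nonzeros per column, the factor $k^{1-\epsilon}$ is NP-hard for every $\epsilon>0$. With three nonzeros per column the NP-hard factor rises to $(1-\epsilon)(k+1)$, and it again requires exponential time under the same hypothesis.

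## Introduction

### The Column Subset Selection (CSS) Problem

Let $X=(x_1,\ldots,x_m)$ be a rational $n\times m$ matrix, and let $X_S$ consist of the columns indexed by $S$. Define
$$\mathrm{ApproxErr}(X,X_S)=\min_B\|X-X_SB\|_F^2 .$$
An algorithm has *ratio* $\rho$ if it returns at most $k$ columns whose error is at most $\rho$ times that of the best $k$ columns.

Volume sampling has expected error at most $k+1$ times the error of the best rank-$k$ approximation, and this comparison is tight (Deshpande et al. 2006). Its derandomization has ratio $k+1$ and runs in polynomial time (Deshpande and Rademacher 2010). Tightness against the best rank-$k$ approximation does not rule out a much smaller ratio against the best column subset. Heuristic search pursues such ratios: A\* finds the optimum, and weighted A\* gives up some accuracy for speed (He et al. 2019).

CSS is NP-complete (Shitov 2021), and it has no approximation scheme assuming the Unique Games Conjecture (Çivril 2014). Ipsen and Saibaba (2025) exclude approximation schemes for other selection criteria, and Bhaskara et al. (2025) prove strong hardness under added partition constraints. We know of no published hardness factor for CSS itself that grows polynomially with $k$.

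### Graph Clustering and Sparse Matrices

Write $\mathbf 1_u$ for the $u$th coordinate vector. The vertex-edge matrix $E$ of a weighted graph has one column $\sqrt{w_{uv}}(\mathbf 1_v-\mathbf 1_u)$ for each edge. Wan et al. (2024) showed that a column subset of $E$, or of its normalized form, defines a clustering whose RatioCut or NCut is the CSS error, up to a fixed normalization. They deduced that exact CSS is NP-hard with two nonzeros per column, and they applied weighted A\* to clustering.

This raises two questions. Two-way clustering has an $O(\sqrt{\log n})$ approximation (Arora, Rao, and Vazirani 2009). Does sparse CSS inherit a comparable guarantee? And can a search that stops well short of exhaustive enumeration guarantee a good ratio?

We answer both questions negatively, under the assumptions listed below. Table 1 summarizes the ratios.

| Nonzeros per column | NP-hard ratio | Polynomial-time ratio |
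|---|---|---|
| one | none | $1$ (take the rows of largest norm) |
| two, banded | $k^{1-\epsilon}$ (Theorem 2) | $k+1$ |
| two | $ck$ (Theorem 1) | $k+1$ |
| three or more | $(1-\epsilon)(k+1)$ (Theorem 3) | $k+1$ |

Table 1: Approximability of sparse CSS. The constant $c>0$ is absolute, and $\epsilon>0$ is arbitrary.

The main idea is that multiplying the entries of $E$ by factors close to one changes the nature of the problem. The selected edges must then form a spanning tree, and the error measures how evenly that tree distributes a discrepancy around a cycle. Distributing it evenly requires many disjoint paths.

Several ingredients are classical. The cycle is a form of the simplex example for volume sampling. The link between $k$ interpolated equations and the factor $k+1$ appears in Dereziński and Warmuth (2018). The routing of variables and clauses follows Even, Itai, and Shamir (1976). The linear tests in Theorem 3 are in the spirit of Amaldi and Kann (1995).

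### Complexity Assumptions

In *Gap-3SAT* we are given a formula with $p$ variables and $q$ clauses. Each clause has at most three literals, on distinct variables, and each variable occurs between one and $b_0$ times. Either the formula is satisfiable, or every assignment violates at least $\gamma q$ clauses. For suitable constants $b_0$ and $\gamma>0$, deciding which holds is NP-hard (Papadimitriou and Yannakakis 1991; Arora et al. 1998).

The *Gap Exponential Time Hypothesis* (Gap-ETH) says that, for suitable constants, this decision requires time $2^{\Omega(p)}$ (Dinur 2016; Manurangsi and Raghavendra 2017). The ordinary hypothesis (ETH) says the same of exact 3SAT. Algorithms in this paper are deterministic.

## From Linear Equations to CSS

A *system* is a list of rational equations $a_i^Tg=c_i$, $i=1,\ldots,m$, in an unknown $g\in\mathbb R^n$. We require that $A=(a_1,\ldots,a_m)$ has rank $k=n-1$, and that $z^TA=0$ for some nonzero $z\in\{0,1\}^n$. Giving an equation *weight* $\omega$ means multiplying both sides by $\omega$. Set
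$$\mathrm{cost}(g)=\sum_i (a_i^Tg-c_i)^2 .$$

An integer $R\ge n+m$ is a *bound* for the system if:

- all entries of $A$ and $c$ have absolute value at most $R$;
- every nonzero singular value of every column submatrix of $A$ is at least $1/R$;
- the residual vector of every inconsistent subsystem has norm at least $1/R$ at every $g$.

These conditions give the following property.

**(P)** A subsystem with residual norm $\rho<1/R$ at $g$ has an exact solution within distance $R\rho$ of $g$.

By the usual determinant estimates, a bound with polynomially many bits can be computed in polynomial time.

In a *graph system*, the equations are the edges of a connected multigraph. Each has the form $g(v)-g(u)=o$, with an integer *offset* $o$ and weight $1$ or $\omega\le1$. Here $z$ is the all-ones vector. Any integer $R\ge\max(n+m,\,n/\omega,\,\max|o|)$ is a bound, for two reasons. Nonzero eigenvalues of an unweighted Laplacian are at least $1/n^2$. An inconsistent subsystem contains a cycle whose offsets sum to a nonzero integer, so some residual on that cycle is at least $\omega/n$.

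---

**Algorithm 1: A CSS instance from a system**

**Input:** a system with bound $R$, and for each equation $i$ a coordinate $u(i)$ with $z_{u(i)}=1$.
**Output:** an $n\times m$ matrix $X$ and the number $k=n-1$.

1. Set $\delta=R^{-C_0}$, where $C_0$ is a sufficiently large absolute integer.
2. Return the columns $x_i=a_i-\delta c_i\mathbf 1_{u(i)}$.

---

For an edge equation $g(v)-g(u)=o$ we take $u(i)=u$. Its column is then the weight times $\mathbf 1_v-(1+\delta o)\mathbf 1_u$.

Ratios are unaffected if we use the normalized error
$$\mathrm{NErr}(S)=\frac{\|z\|^2}{\delta^2}\,\mathrm{ApproxErr}(X,X_S).$$

**Lemma 1.** The matrix of Algorithm 1 has these properties.

(a). If $g$ satisfies a set $S$ of $k$ equations with linearly independent $a_i$, then $\mathrm{NErr}(S)\le\mathrm{cost}(g)+1$.

(b). If $|S|\le k$ and $\mathrm{NErr}(S)\le T\le R^2$, then some $g$ with $\mathrm{cost}(g)\le T+1$ satisfies at least $k$ equations. In a graph system it satisfies the equations of a spanning tree.

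(c). If $|S|<k$, then $\mathrm{ApproxErr}(X,X_S)\ge1/(4R^2)$.

**Proof:** All exponents written $O(1)$ are independent of $C_0$. We have $\|X-A\|\le\delta R^2$. Thus $\sigma_k(X)\ge1/(2R)$, which proves (c).

If $X_S$ has rank $k$ and $f\neq0$ is orthogonal to its columns, then
$$\mathrm{ApproxErr}(X,X_S)=\|X^Tf\|^2/\|f\|^2.$$
Also, for every $g$,
$$(z+\delta g)^Tx_i=\delta\,(a_i^Tg-c_i)-\delta^2c_i\,g_{u(i)}. \tag{1}$$

(a). Adding a multiple of $z$ to $g$ changes no residual. So assume $g\perp z$, which gives $\|g\|\le R^{O(1)}$. By (1), $\|X_S^T(z+\delta g)\|\le\delta^2R^{O(1)}$. The $k$ singular values of $X_S$ are at least $1/(2R)$. Hence some $f$ orthogonal to $X_S$ lies within $\delta^2R^{O(1)}$ of $z+\delta g$. Using (1) again,
$$\mathrm{NErr}(S)\le\mathrm{cost}(g)+\delta R^{O(1)}.$$

(b). Since $X$ has rank at least $k$, we may replace $S$ by $k$ independent columns whose span contains that of $X_S$. This does not increase the error. Choose $f$ orthogonal to these columns, with $\|f\|=\|z\|$ and $f^Tz\ge0$.

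Then $\|X^Tf\|^2\le\delta^2T$, so $\|A^Tf\|\le\delta R^{O(1)}$. The left kernel of $A$ is spanned by $z$, and $\sigma_k(A)\ge1/R$. Therefore $f=z+\delta g_0$ with $\|g_0\|\le R^{O(1)}$.

By (1), $\mathrm{cost}(g_0)\le T+\delta R^{O(1)}$, and the equations in $S$ have residual norm at most $\delta R^{O(1)}$ at $g_0$. Property (P) gives an exact solution $g$ of these equations within $\delta R^{O(1)}$ of $g_0$. Its cost is at most $T+1$.

In a graph system every coordinate of $f$ is nonzero. Suppose $S$ contained a cycle of length $l$. Its $l$ columns would be supported on $l$ coordinates and orthogonal to the nonzero restriction of $f$. They would then be dependent. So $S$ is a forest with $n-1$ edges, that is, a spanning tree. □

### The Ring

Each construction contains a *ring* of nodes $v_0,\ldots,v_{N-1}$, with $v_N=v_0$ and $N\ge3$. It carries the weight-one equations
$$g(v_j)-g(v_{j-1})=-1,\qquad j=1,\ldots,N.$$
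We call the pair $(v_{j-1},v_j)$ *station* $j$. Its residual is $r_j=g(v_j)-g(v_{j-1})+1$. For every $g$,
$$\sum_j r_j=N. \tag{2}$$
Equal residuals cost $N$, while a single nonzero residual costs $N^2$. This is the source of the gap.

Set $H=2N^2$. If $\mathrm{cost}(g)\le N^2$, then any two ring nodes satisfy
$$|g(v)-g(v')|\le\sum_j|r_j-1|\le N^{3/2}+N<H. \tag{3}$$

## Inapproximability with Two Nonzeros per Column

**Theorem 1.** There is a constant $c>0$ for which achieving ratio $ck$ is NP-hard, even when $X$ has $k+1$ rows and all of the following hold.

(a). Each column has exactly two nonzeros, and each row has at most eight.

(b). The entries are integers bounded by a polynomial in $k$.

(c). $X$ arises from the vertex-edge matrix of a weighted graph by multiplying one entry of each column by a factor in $[1-1/k,\,1+1/k]$.

Under Gap-ETH there is a constant $c>0$ for which ratio $ck$ on these matrices requires time $2^{\Omega(k)}$.

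**Proof:** We reduce from Gap-3SAT.

*Construction.* Take a ring with $N=p+q$ stations, one for each variable and one for each clause. Since $p\le3q$, we have $N\le4q$.

For each of the $2p$ literals $\ell$, add a path $P_\ell$. It has a first node, a last node, and one interior node for each occurrence of $\ell$. Each path edge carries the equation $g(x)-g(x')=0$.

A *link of station $j$* is an edge between a ring node $v$ and a path node $x$, with equation
$$g(x)-g(v)=jH .$$
Add the following links.

- If station $j$ is a variable, then for each of its two literals $\ell$, link $v_{j-1}$ to the first node of $P_\ell$ and $v_j$ to the last node.
- If station $j$ is a clause, link both $v_{j-1}$ and $v_j$ to each of the clause's occurrence nodes.

Path edges and links have weight $\omega=1/(mNH)$, where $m$ is the number of edges.

The graph is connected, has $n\le N+4p+3q\le5N$ nodes, and has maximum degree at most eight. The system has a bound $R$ polynomial in $N$. Apply Algorithm 1 and multiply the matrix by $1/(\omega\delta)$. This gives (a)–(c) and does not change any ratio.

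*Satisfiable formulas.* Fix a satisfying assignment. Join the two ends of each variable station through the path of its false literal. Join the two ends of each clause station through the occurrence node of one true literal. These routes share no path node.

Keep the routes of stations $1,\ldots,N-1$ and extend them to a spanning tree. Let $g$ solve the tree's equations with $g(v_0)=0$. Then $g=0$ on the whole ring, so every $r_j$ equals $1$.

Each path node reaches the ring in the tree through path edges followed by one link. Its value therefore lies in $[0,NH]$. The equations of weight $\omega$ contribute at most $m(\omega NH)^2\le1$ to the cost. By Lemma 1(a), some $k$ columns have
$$\mathrm{NErr}\le N+2. \tag{4}$$

*Formulas far from satisfiable.* Put $\theta=\gamma/(4b_0)$ and $T=\theta^2N^2-2$. Suppose some set of at most $k$ columns has $\mathrm{NErr}\le T$. By Lemma 1(b), there is a spanning tree whose equations are satisfied by some $g$ with $\mathrm{cost}(g)<\theta^2N^2$. In particular, (3) applies.

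A *segment* is a path in this tree between two distinct ring nodes, with no ring node in its interior. A segment is either a ring edge, or it consists of a link, a subpath of one $P_\ell$, and another link.

In the second case, let the links belong to stations $j$ and $j'$. The values of $g$ at the two ends of the segment differ by $(j-j')H$, so (3) forces $j=j'$. The segment thus joins $v_{j-1}$ to $v_j$, and $r_j=1$. We say that it *serves* station $j$.

Segments serving different stations share no path node. Indeed, a shared node would have value $g(v)+jH=g(v')+j'H$ with $j\neq j'$, contradicting (3).

Let $U$ be the number of unserved stations. A segment serving a variable contains an entire path $P_\ell$. Choose one such segment for each served variable and make its literal $\ell$ false. Set the other variables arbitrarily.

Consider a served clause whose variables are all served. Its segment contains one of its occurrence nodes. That node is not on a path chosen by a variable, so the corresponding literal is true. Thus at most $b_0U$ clauses are violated, and
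$$U\ge\gamma q/b_0\ge\theta N .$$

The tree connects the ring nodes by segments, and every segment joins the two ends of a station. So at least $N-1$ stations have a segment. Each of these has $r_j=1$ if it is served, and $r_j=0$ otherwise. By (2) and $U>0$, exactly one station has no segment, and its residual is $U$. This gives $\mathrm{cost}(g)\ge\theta^2N^2$, a contradiction.

*The gap.* In the second case, every set of at most $k$ columns therefore has
$$\mathrm{NErr}>\theta^2N^2-2. \tag{5}$$
Since $k<5N$, the ratio of the bounds (5) and (4) exceeds $\theta^2k/6$ for large $N$. An algorithm with ratio $\theta^2k/6$ would decide Gap-3SAT. Finally, $k=O(p)$, which gives the time bound under Gap-ETH. □

These matrices have $m\le4(k+1)$ columns, so exhaustive search solves them exactly in time $2^{O(k)}$. Under Gap-ETH, the optimal running time for every ratio between $1$ and $ck$ is thus $2^{\Theta(k)}$. This covers weighted A\* and any other search strategy.

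Guruswami and Sinop (2012) select $k+t$ columns in polynomial time, with error at most $(k+t+1)/(t+1)$ times the best rank-$k$ error. The next result shows that this order is also optimal against the best $k$ columns.

**Corollary 1.** Fix $0\le\eta<1$ and let $t=\lfloor k^\eta\rfloor$. With $c$ as in Theorem 1, it is NP-hard to select $k+t$ columns whose error is at most $ck/(4t)$ times that of the best $k$ columns. This holds even with two nonzeros per column and at most eight per row.

**Proof:** Let $k_0$ be the parameter of the instance above. Let $h$ be the least positive integer with $h\ge2\lfloor(hk_0)^\eta\rfloor$. It is polynomial in $k_0$. With $k=hk_0$, minimality gives $h=2t$.

Choose the bound $R\ge h$, and form a block diagonal matrix from $h$ copies of the instance. Errors add over the blocks. For a satisfiable formula, some $k$ columns have normalized error at most $h(N+2)$.

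For a formula far from satisfiable, consider any $k+t$ columns. If a block receives fewer than $k_0$ of them, Lemma 1(c) makes the normalized error larger than $hN^2$. Otherwise at most $t$ blocks receive more than $k_0$ columns, and (5) holds in at least $h/2$ blocks. The gap exceeds $ck_0/2=ck/(4t)$. □

## Inapproximability for Banded Matrices

Almost all of the hardness persists when the nonzeros lie in a narrow band. Here the entries may have polynomially many bits.

**Theorem 2.** For every $\epsilon\in(0,1)$, achieving ratio $k^{1-\epsilon}$ is NP-hard even when each column has two nonzeros, at most five rows apart, and each row has at most six nonzeros.

**Proof:** We reduce from Partition (Karp 1972): given positive integers $y_1,\ldots,y_p$, $p\ge2$, decide whether $\sum_i\pm y_i=0$ for some choice of signs.

Set $K=(2p)^{\lceil2/\epsilon\rceil}$, and take a ring of length $N=Kp$, divided into $K$ blocks of $p$ stations. Put $s_j=v_j$ when $p$ divides $j$, and let $s_j$ be a new node otherwise. For $j=1,\ldots,N$ add the two *side edges*
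$$g(s_j)-g(s_{j-1})=\pm Hy_i,\qquad i\equiv j\pmod p .$$
They have weight $\omega=1/(3mH\sum_iy_i)$. Apply Algorithm 1.

The degrees are at most six. List the sets $\{v_j,s_j\}$ in the order $j=0,1,N-1,2,N-2,\ldots$. Adjacent nodes are then at most five rows apart.

Suppose suitable signs exist. Select the corresponding side edges in every block, omitting one side edge of the last block. Also select all ring edges except the last one of each block. This is a spanning tree.

Its solution with $g(v_0)=0$ vanishes at all block ends. Each block has one ring residual equal to $p$, and its other ring residuals are zero. The side edges contribute at most $1$ to the cost. Lemma 1(a) gives $\mathrm{NErr}\le Np+2$.

Suppose no signs exist, and that some set of at most $k$ columns has $\mathrm{NErr}\le N^2-2$. Lemma 1(b) gives a spanning tree whose solution has cost below $N^2$. A tree path that leaves the ring and returns to it must cross a whole block by side edges. The values at its ends would differ by a nonzero multiple of $H$, contradicting (3).

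Hence the tree contains $N-1$ ring edges. By (2), the remaining residual is $N$, a contradiction.

The gap is at least $(N^2-2)/(Np+2)\ge K/2$. Since $k<2Kp\le K^{1+\epsilon/2}$ and $K^{\epsilon/2}\ge2$, we have $K/2\ge k^{1-\epsilon}$. □

## The Exact Threshold with Three Nonzeros per Column

A third nonzero lets many stations share the same auxiliary variables. Almost all selected columns then contribute to the gap.

**Theorem 3.** Fix $\epsilon>0$, and consider matrices with at most three nonzeros per column.

(a). Achieving ratio $(1-\epsilon)(k+1)$ is NP-hard, even when $m=O_\epsilon(k)$.

(b). Under Gap-ETH this ratio requires time $2^{\Omega_\epsilon(k)}$, even when $m=O_\epsilon(k)$.

(c). Under ETH there is a constant $\zeta=\zeta(\epsilon)$ such that this ratio cannot be achieved in time $L^{O(k/\log^\zeta k)}$, where $L$ is the input length.

Part (c) concerns unrestricted $m$, where exhaustive search takes time $L^{O(k)}$. We first replace discrete constraints by linear tests on real vectors. Write $[b]=\{1,\ldots,b\}$.

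**Lemma 2.** Fix $\tau$ and $h$. Given $b\ge2$, one can compute $\alpha_1,\ldots,\alpha_h\in\mathbb Z^\tau$, with entries at most $b^{O(1)}$, that have the following property. Let $\Sigma\subseteq[b]^\tau$ and $y\in\mathbb R^\tau$. If $\alpha_s^Ty\in\{\alpha_s^T\sigma:\sigma\in\Sigma\}$ for more than $\tau$ values of $s$, then $y\in\Sigma$.

**Proof:** Set $\beta=2(\tau+1)!\,b+1$. Give the $\tau h$ entries of the vectors the values $\beta^{2^i}$, $i=1,\ldots,\tau h$. Distinct multilinear monomials in these entries equal distinct powers of $\beta$. So no nonzero multilinear integer polynomial with coefficients bounded by $(\tau+1)!\,b$ vanishes at these entries. In particular, any $\tau$ of the vectors are independent.

Suppose $\alpha_s^Ty=\alpha_s^T\sigma_s$, with $\sigma_s\in\Sigma$, for $\tau+1$ values of $s$. The square matrix with rows $(\alpha_s^T,\alpha_s^T\sigma_s)$ is then singular.

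Regard its determinant as a polynomial in the entries of the $\alpha_s$. It is multilinear and obeys the coefficient bound, so it must be the zero polynomial. If $\sigma_s\ne\sigma_{s'}$, substitute $\alpha_{s'}=\alpha_s$ and subtract the two rows. The determinant becomes $\pm\alpha_s^T(\sigma_s-\sigma_{s'})$ times the determinant of the $\tau$ remaining vectors, which is a nonzero polynomial.

Thus all the $\sigma_s$ coincide. By independence, they equal $y$. □

**Proof of Theorem 3:** Assume $\epsilon\le1/10$. We obtain the gap $(1-6\epsilon)(k+1)$, which suffices after rescaling $\epsilon$.

We start from a constraint satisfaction problem (CSP) over the alphabet $[b]$, with $M$ constraints of constant arity $\tau$ and $d\le\tau M$ variables. Either all constraints can be satisfied, or every assignment satisfies at most $\epsilon M$ of them. We may assume that $M$ is large.

*Tests.* Let $h=\lceil\tau/\epsilon\rceil$. For each constraint and each $s\le h$, form a *test*. Its linear form $\ell(y)$ applies $\alpha_s$ to the variables of the constraint. Its set $V$ consists of the values of this form on the allowed tuples. A vector $y\in\mathbb R^d$ *passes* the test if $\ell(y)\in V$.

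A satisfying assignment passes all $hM$ tests. In the other case, consider any real $y$. By Lemma 2, the constraints with more than $\tau$ passed tests are satisfied by $y$, and hence by a single assignment over $[b]$. So $y$ passes at most $\epsilon hM+\tau M\le2\epsilon hM$ tests.

*Construction.* Assign $\lceil2\tau/\epsilon\rceil$ stations of a ring to each test, and let $N$ be the total number of stations. Write $\ell_j$ and $V_j$ for the test of station $j$.

The unknowns are the ring values, the coordinates $y_1,\ldots,y_d$, and $\tau$ partial sums for each test. There are $d'=\tau hM$ partial sums, and $d+d'\le\epsilon N$. Thus
$$k+1=N+d+d'\le(1+\epsilon)N. \tag{6}$$

Consider the equations $\ell_j(y)=a$ for $a\in V_j$, and $y_i=a$ for $a\in[b]$. By determinant estimates, we can compute an integer $Q\ge1$ with polynomially many bits and these two properties:

- Every inconsistent set of these equations has, at every $y$, some residual of absolute value at least $1/Q$.
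- If one of their linear forms is a combination of linearly independent others, the absolute values of the coefficients sum to at most $Q$.

Set $K=4N^2Q$. In addition to the ring equations, use the following.

- *Sum equations*, of weight $W$. These $d'$ equations define each partial sum as the previous one (or zero) plus one term of the test's form. Let $\hat y_j$ be the last partial sum of the test of station $j$.
- *Pins*, of weight $\omega$: the equations $y_i=a$ for $i\le d$ and $a\in[b]$.
- *Test equations*, of weight $\omega$: for each station $j$ and each $a\in V_j$,
$$g(v_j)-g(v_{j-1})=K^j(\hat y_j-a).$$

Let $Y\ge b$ bound all elements of the sets $V_j$ in absolute value, and take $\omega=1/(2mYK^N)$. The coefficient matrix has rank $k$, and $z$ is the indicator of the ring. Let $R_0$ be a bound for the system with $W=1$, and then set $W=10R_0N^2$.

Apply Algorithm 1, using $u(i)=v_{j-1}$ for the equations of station $j$, and $u(i)=v_0$ for the rest. Sum equations have right side zero, so every column has at most three nonzeros. The construction takes time polynomial in $M$ and $b$, with $k=O(M)$ and $m=O(Mb^\tau)$.

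*Satisfiable instances.* Let $y$ be a satisfying assignment, compute its partial sums, and put $g=0$ on the ring. This point satisfies $d$ pins, all $d'$ sum equations, and one test equation at each of the first $N-1$ stations. These $k$ equations are independent, and the cost is at most $N+1$. Lemma 1(a) gives $\mathrm{NErr}\le N+2$.

*Instances far from satisfiable.* Put $\Lambda=(1-2\epsilon)N-1$. Suppose some set of at most $k$ columns has $\mathrm{NErr}\le\Lambda^2-3$. Lemma 1(b) gives a point of cost at most $\Lambda^2-2$ that satisfies $k$ equations.

At this point the unweighted sum equations have residual norm at most $N/W<1/R_0$. Apply (P) in the system with $W=1$. We obtain a point within distance $1/(10N)$ that satisfies both those $k$ equations and all sum equations. At the new point, $\hat y_j=\ell_j(y)$ and
$$\sum_jr_j^2<\Lambda^2. \tag{7}$$
In particular, $|r_j-1|\le2N$ for every $j$.

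Let $J$ be the set of stations with a satisfied test equation. Each $j\in J$ has exactly one, say with value $a_j$. Let $\pi$ be the number of satisfied pins. They concern distinct coordinates. For $j\in J$,
$$|\ell_j(y)-a_j|=|r_j-1|/K^j<1/Q .$$
By the first property of $Q$, some $y^0$ satisfies these $\pi$ pins and all equations $\ell_j(y^0)=a_j$, $j\in J$. Since $y^0$ passes at most a $2\epsilon$ fraction of the tests,
$$|J|\le2\epsilon N. \tag{8}$$

Set $\xi=y-y^0$. It vanishes on the pinned coordinates, and $r_j-1=K^j\ell_j(\xi)$ for $j\in J$.

Scan $J$ in decreasing order. Call $j$ a *pivot* if $\ell_j$ is outside the span of the pinned coordinate forms and the forms of earlier pivots. The set $I$ of pivots has size at most $d-\pi$.

For a non-pivot $j\in J$, the value $\ell_j(\xi)$ is a combination of the values $\ell_i(\xi)$ at pivots $i>j$. Each of these has absolute value at most $2N/K^{j+1}$. The second property of $Q$ gives
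$$|r_j-1|\le 2NQ/K=1/(2N). \tag{9}$$

Each station satisfies at most two of its equations: its ring equation and one test equation. Let $J_0$ contain the stations that satisfy none, and $J_2$ those that satisfy two. A station in $J_2$ has $r_j=0$, so (9) implies $J_2\subseteq I$. Counting satisfied equations,
$$d'+\pi+N-|J_0|+|J_2|\ \ge\ k=N+d+d'-1 .$$
It follows that
$$|J_0|+|I\setminus J_2|\ \le\ |J_0|+d-\pi-|J_2|\ \le\ 1 .$$

So, with at most one exception, every station either has $r_j=0$ or is a non-pivot member of $J$. By (8) and (9), the residuals of these stations sum to at most $2\epsilon N+1$. By (2), the exception exists and has residual at least $\Lambda$. This contradicts (7).

The gap is therefore at least $(\Lambda^2-3)/(N+2)$. By (6), it exceeds $(1-6\epsilon)(k+1)$ for large $N$.

*Parts (a) and (b).* We turn Gap-3SAT into the required CSP by standard expander amplification (Alon et al. 1995). Place on the $q$ clauses a regular multigraph of constant degree whose nontrivial normalized eigenvalues have absolute value at most $\lambda=\sqrt{\epsilon\gamma}$. Such graphs can be constructed in polynomial time for every $q$; see Dinur (2007).

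For each clause, form the constraint that all its neighboring clauses hold. If an assignment violates $\gamma q$ clauses, the expander mixing lemma shows that at most $\lambda^2q/\gamma=\epsilon q$ constraints hold. This CSP has $b=2$, constant arity, and $M=q$. Hence $k=O_\epsilon(p)$ and $m=O_\epsilon(k)$, which proves (a) and (b).

*Part (c).* Bafna, Karthik, and Minzer (2025) prove the following under ETH. For every $\epsilon>0$ there is $\zeta_0$ such that no algorithm running in time $b^{\kappa/\log^{\zeta_0}\kappa}$ distinguishes our two cases for CSPs of arity two with $\kappa$ variables, $O(\kappa)$ constraints, and alphabet size $b$.

Our reduction gives $k=O(\kappa)$ and $L=(\kappa b)^{O(1)}\le b^{O(\log\kappa)}$. Thus (c) holds with $\zeta=\zeta_0+2$. □

## Conclusions

Unless P = NP, the best polynomial-time ratio for CSS is $\Theta(k)$ with two nonzeros per column. With three nonzeros per column, no constant-factor improvement on $k+1$ is possible. Under Gap-ETH, crossing these thresholds takes exponential time.

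Two questions remain open. We have not determined the best constant in Theorem 1. Also, the hard matrices are perturbed vertex-edge matrices, so the theorems give no new lower bound for NCut or RatioCut themselves. They do show that, unless P = NP, a ratio $o(k)$ for selecting $k$ columns of a vertex-edge matrix cannot be derived from sparsity alone.
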